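# A Short Convergence Proof for Planner-Guided MPC Navigation in Static Star Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of the convergence theorem of Dahlin and Karayiannidis for a planar navigation scheme that combines a dynamical-system planner, Model Predictive Control (MPC) and a backup controller. The theorem guarantees convergence to the goal when the scene is static, the start and goal meet clearance conditions, and the inflated scene is a star world whose obstacle clusters have suitably placed common kernel points. As in the original, the scheme is taken to be well defined, and the planner is assumed to reach the goal along a free path of finite length in a disjoint star world whose obstacle centers avoid the segment to the goal. The closed loop is analyzed with one induction and one limit. The proof also treats obstacles that are made convex after the first sampling instant, a case the original omits, with the same center rule applied at those instants.

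## I. Introduction

A robot that moves to a goal among obstacles must find a way through them and follow it with limited actuators. Closed-form vector fields suit the first task and MPC suits the second. Convergence of the field does not automatically pass to the combination, since the MPC may stop advancing. Dahlin and Karayiannidis [1] prevent this by requiring a minimum advance of the reference at each MPC step, and by calling a backup controller when that advance is infeasible. Their main result [1, Theorem 3] guarantees convergence in a static scene, given a convergent planner, clearance at the start and goal, and a kernel condition on intersecting obstacles.

In this work we prove that theorem by first showing that the robot converges to some point and then identifying the point. Each MPC step uses up a fixed amount of a finite path, so the backup controller eventually takes over for good and brings the robot to the last reference. Near that reference the MPC problem is feasible, because the robot can stand still. The scheme declines a feasible MPC step only when the reference is the goal.

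### A. Related Work

Navigation in star worlds goes back to Rimon and Koditschek [3]. The planner used in [1] is the modulation method of Huber, Billard and Slotine [4], [5]. In [6], Dahlin and Karayiannidis introduced the procedure ModEnv\*, which merges intersecting obstacles into starshaped ones. In [7] they coupled it to an MPC and proved collision avoidance. Convergence followed in [1], of which [2] is the journal version. Our numbering and comparisons refer to the arXiv text [1].

Holding a reference until the plant is close enough for it to move again is the principle of reference governors [8], [9], and our final limit argument is of the kind familiar from that theory. Arslan [10] and Zhang, Liu and Liao-McPherson [11] apply the principle to motion along a planned path. They treat different controllers, and we use none of their results.

Several ingredients below come from [1]: hulls taken about common kernel points add nothing, the stored reference is accepted unchanged, MPC steps can be counted by arc length, and standing still gives feasibility. Each is proved here.

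### B. Contribution

The proof in [1] follows ModEnv\* pass by pass. It then combines the proof of a collision avoidance theorem with three inductions, an auxiliary curve with its own coordinate dynamics, an argument by contradiction, and a final limit. Under the conditions summarized above and stated in Assumptions 1–3, our contributions are:

- A single invariant for ModEnv\*, which treats all its passes alike.
- A closed-loop proof consisting of one induction and one direct limit argument, with collision avoidance in the static scene as a by-product.
- A repair of a gap. The proof in [1] needs the modified environment to be constant, which can fail (Remark 2). Ours needs only that it changes finitely often, with obstacle centers placed by the usual rule at each change.

## II. Preliminaries

### A. Notation

We write $l[a,b]$ for a closed segment, $\mathbb B[a,\rho]$ for a closed disc, and $\oplus,\ominus$ for Minkowski sum and difference. The union of a collection $G$ of sets is $G_\cup$. An *environment* $E=\{\mathcal W,\mathcal O\}$ consists of a closed workspace $\mathcal W\subset\mathbb R^2$ and finitely many bounded obstacles. Its free set is $\mathcal F=\mathcal W\setminus\mathcal O_\cup$. Superscripts carry over, so that $\mathcal F^\star$ is the free set of $E^\star$.

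### B. Starshaped Sets and Star Worlds

The *kernel* of a set $A$ is
$$\ker A=\{c\in A:\ l[c,y]\subset A\text{ for all }y\in A\},$$
and $\ker_\cap(G)$ is the intersection of the kernels of the members of $G$. The set $A$ is *starshaped* if its kernel is nonempty. It is *strictly starshaped* if, for some kernel point, each ray from that point crosses $\partial A$ only once. We use two elementary facts: kernels are convex, and a bounded set whose kernel has an interior point is strictly starshaped [6, Section II-B and Proposition 2].

A *star world* has strictly starshaped obstacles and a workspace that is strictly starshaped or equal to $\mathbb R^2$. It is a *disjoint star world* (DSW) if its obstacles are pairwise disjoint and each obstacle not contained in $\mathcal W$ has a kernel point outside $\mathcal W$.

### C. Dynamical Systems in Star Worlds

The planner assigns each obstacle a *center* in its kernel, and we count the centers as part of $E$. For a goal $r^g$ it supplies a field $\eta(r)=M(r,E)(r^g-r)$, where $M$ is a modulation matrix. The *route* from $r^0$ is the solution of
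$$\frac{dr}{ds}=\frac{\eta(r)}{\|\eta(r)\|},\qquad r(0)=r^0, \tag{1}$$
held constant once it reaches $r^g$. Its *length* is the least $s$ with $r(s)=r^g$, or $\infty$ if there is none. Its speed is at most one, so $\|r(s)-r^0\|\le s$.

**Assumption 1 (Planner).** If $E$ is a DSW, $r^0,r^g\in\mathcal F$, and no center lies on $l[r^0,r^g]$, then the route is unique, stays in $\mathcal F$, and has finite length.

This is the guarantee that [1] adopts with reference to [4], [5]. Invariance and convergence appear in its Section II-C, and finite length in Step 4 of its Appendix D. Like [1], we do not prove it for a particular $M$.

## III. Problem Formulation

The robot has state $x\in\mathcal X$, input $u\in\mathcal U$ and position $p\in\mathbb R^2$, with
$$\dot x=f(x,u),\qquad p=h(x).$$
Some input $u'\in\mathcal U$ keeps it at rest, meaning that $f(x,u')=0$ for all $x\in\mathcal X$.

**Problem 1.** Given an environment $E$ and a goal $p^g$, keep $p(t)$ in $\mathcal F$ and achieve $p(t)\to p^g$.

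We analyze the solution proposed in [1]. As there, all statements concern *well-defined runs*, in which every instruction can be carried out. This means that the robot dynamics have unique solutions in $\mathcal X$, that minima over nonempty feasible sets are attained, and that the triangles required by ModEnv\* can be chosen (Remark 1).

## IV. Guaranteed DSW Generation

The procedure ModEnv\*, recalled in Appendix A, takes an environment and two free points. It returns obstacles $\mathcal O^\star$ that cover the given ones and leave the two points free.

A *cluster* is a connected component of the graph on $\mathcal O$ in which intersecting obstacles are adjacent.

**Definition 1** (from [1])**.** A star world is *DSW equivalent* if every cluster $cl$ satisfies
$$\ker_\cap(cl)\neq\emptyset,\qquad cl_\cup\not\subset\mathcal W\ \Rightarrow\ \ker_\cap(cl)\not\subset\mathcal W. \tag{2}$$

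**Theorem 1 (DSW generation).** *For a DSW equivalent environment and any two free points, a well-defined run of ModEnv\* returns a DSW $\{\mathcal W,\mathcal O^\star\}$ with $\mathcal O^\star_\cup=\mathcal O_\cup$.*

*Proof:* See Appendix B.

**Remark 1.** ModEnv\* needs three non-collinear kernel points. Under (2) they exist whenever each $\ker_\cap(cl)$ has interior, since a convex set with interior that is not contained in the closed set $\mathcal W$ has interior points outside $\mathcal W$. If some $\ker_\cap(cl)$ is a point or a segment, as for two externally tangent closed discs, the selection has no output, either here or in [1].

## V. Setpoint Stabilization with Obstacle Avoidance

This section restates the scheme of [1, Algorithms 1 and 2] and then gives the convergence results. The scheme acts at the instants $t_k=k\Delta t$.

### A. Environment Modification

For $\rho>0$, the clearance environment $E^\rho$ has workspace $\mathcal W^\rho=\mathcal W\ominus\mathbb B[0,\rho]$ and obstacles $O\oplus\mathbb B[0,\rho]$ for $O\in\mathcal O$. Hence
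$$\mathcal C^\rho:=\mathcal F^\rho\oplus\mathbb B[0,\rho]\subset\mathcal F.$$

Fix $\bar\rho>0$ and $\alpha\in(0,1)$. The scheme stores a point $r^+$ and an environment $E^+$, initially $p(t_0)$ and $\{\mathcal W^{\bar\rho},\emptyset\}$. At each instant it performs five steps.

- **M1.** Set $\rho=\bar\rho$ if $p\in\mathcal C^{\bar\rho}$, and $\rho=\alpha\operatorname{dist}(p,\partial\mathcal F)$ otherwise.
- **M2.** Let $r^0$ be a point of $\mathcal F^\rho\cap\mathbb B[p,\rho]$ nearest to $r^+$. Let $r^g$ be a point of $\mathcal F^\rho$ nearest to $p^g$.
- **M3.** If $r^0,r^g\in\mathcal F^+\subset\mathcal F^\rho$, set $\mathcal O^\star=\mathcal O^+$. Otherwise compute $\mathcal O^\star$ by ModEnv\* from $E^\rho,r^0,r^g$. Write $E^\star=\{\mathcal W^\rho,\mathcal O^\star\}$.
- **M4.** Replace each obstacle of $\mathcal O^\star$ in turn by its convex hull, provided that the hull misses $r^0$, $r^g$ and the other obstacles.
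- **M5.** Store $E^+=E^\star$ if this is a DSW, and $E^+=\{\mathcal W^{\bar\rho},\emptyset\}$ otherwise.

Step M4 can only shrink the free set, and it leaves $r^0$ and $r^g$ free. It also takes a DSW to a DSW. Indeed, an obstacle that it changes is starshaped but not convex, and so does not lie in a line. The convex hull therefore has interior and is its own kernel. It is thus strictly starshaped, and any of its points outside the workspace is a kernel point. The test in M4 preserves disjointness.

### B. Model Predictive Controller

Let $r(\cdot)$ be the route from $r^0$ to $r^g$ in $E^\star$. Let $T=N\Delta t$ with $N\ge1$, and let $w^{\max}$ be the top speed of the robot. The MPC chooses an input $\bar u$ and a path speed $w$, with constant values $\bar u_i,w_i$ on the sampling intervals $i=0,\dots,N-1$. For $\tau\in[0,T]$ they must satisfy
$$\dot{\bar x}=f(\bar x,\bar u),\quad \bar x(0)=x(t_k),\quad \dot s=w,\quad s(0)=0, \tag{3a}$$
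$$\bar x\in\mathcal X,\quad \bar u\in\mathcal U,\quad 0\le s\le Tw^{\max},\quad 0\le w\le w^{\max}, \tag{3b}$$
$$\|h(\bar x(\tau))-r(s(\tau))\|\le\rho, \tag{3c}$$
$$w_0\Delta t\ge\lambda\rho. \tag{3d}$$
Here $\lambda\in(0,1)$ satisfies $\lambda\bar\rho\le w^{\max}\Delta t$. The cost minimized in [1] plays no part in the proof, so $(\bar u_0^*,w_0^*)$ may be the first entry of any feasible solution.

### C. Backup Controller and Scheduler

A *stabilizing backup controller* (SBC) is a feedback $\kappa(x,q)\in\mathcal U$ with the following property. For a fixed setpoint $q$ within $\bar\rho$ of the initial position, the error $\|p(t)-q\|$ never exceeds its initial value and tends to zero.

On $[t_k,t_{k+1})$ the scheme uses one of two modes.

- **MPC mode**, if $r^0\ne r^g$ and (3) is feasible: apply $\bar u_0^*$ and put $v_k=w_0^*$.
- **SBC mode**, otherwise: apply $\kappa(\cdot,r^0)$ and put $v_k=0$.

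In both modes it stores $r^+=r(v_k\Delta t)$.

### D. Convergence of the Motion Control Scheme

**Assumption 2 (Scene).** The environment is static from $t_0$ on, and $p^g\in\mathcal F^{\bar\rho}$.

These are Assumptions 3 and 4 of [1] as used there, with the same choice of time origin. Assumptions 1 and 2 of [1] hold automatically in a static scene.

**Assumption 3 (Centers).** At $t_0$, and whenever $\mathcal O^\star$ changes later, the centers are placed off $l[r^0,r^g]$. At other instants they are kept.

At $t_0$ this is the placement rule of ModEnv\* [7, Section II-B], which [1] also needs in order to invoke the planner guarantee. The choice of centers after a later convexification is left open in [1], and we settle it by the same rule. If the obstacles stay fixed after $t_0$, as the proof in [1] supposes, this adds no condition.

**Proposition 1 (Convergence from an initial DSW).** *Under Assumptions 1–3, consider a well-defined run in which $p(t_0)\in\mathcal C^{\bar\rho}$ and $E^\star(t_0)$ is a DSW. Then $p(t)\in\mathcal F$ for all $t\ge t_0$, and $p(t)\to p^g$.*

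*Proof:* See Appendix C.

The main theorem of [1] follows.

**Theorem 2 (Convergence to goal; [1, Theorem 3]).** *Let Assumptions 1–3 hold and let $E^{\bar\rho}$ be DSW equivalent. In every well-defined run with $p(t_0)\in\mathcal C^{\bar\rho}$, the robot stays in $\mathcal F$ and converges to $p^g$.*

*Proof:* At $t_0$, step M1 gives $\rho=\bar\rho$. Step M3 yields either the obstacle-free DSW $\{\mathcal W^{\bar\rho},\emptyset\}$ or the output of ModEnv\*, which is a DSW by Theorem 1. Step M4 preserves this, so Proposition 1 applies. ∎

**Remark 2.** Step 2 of [1, Appendix D] asserts that $\mathcal F^\star$ never changes after $t_0$. However, M4 also runs on reused obstacles. Take $\mathcal W=\mathbb R^2$, the single obstacle
$$([0,10]\times[0,1])\cup([0,1]\times[0,10]),$$
and $\bar\rho=0.2$, $p(t_0)=(3,3)$, $p^g=(10,10)$. The inflated scene is DSW equivalent. The convex hull of the inflated obstacle contains $r^0(t_0)=(3,3)$ but not $p^g$. So M4 is blocked at $t_0$, and it shrinks $\mathcal F^\star$ as soon as $r^0$ leaves the hull.

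## VI. Conclusion

This article reduced the convergence theorem of [1] to one invariant for the obstacle merging, one invariant for the closed loop, and one limit. Neither the MPC cost nor optimality of its solution is used. Like the original, the result concerns well-defined runs in static scenes and depends on the planner guarantee, including the placement of centers.

## Appendix

### A. The procedure ModEnv\*

We recall [6, Algorithm 2] with the kernel selection of [1, Algorithm 4]. The inputs are $\{\mathcal W,\mathcal O\}$ and free points $a,b$. The obstacles are divided into *groups*, initially singletons. A pass treats each group $G$ as follows.

1. Let $S_0$ be the set of points $c$ such that no segment $l[c,y]$ with $y\in G_\cup$ contains $a$ or $b$. If $S_0=\emptyset$, stop and return a decomposition of the original obstacles with the same union. Otherwise set $S=S_0$.
2. If $G_\cup\not\subset\mathcal W$, replace $S$ by $S\setminus\mathcal W$, provided this is nonempty.
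3. Replace $S$ by $S\cap\ker_\cap(G)$, provided this is nonempty. Failing that, replace it by $S\cap G_\cup$, provided this is nonempty.
4. Choose a nondegenerate solid triangle $K\subset S_0$ with vertices in $S$, and form the starshaped hull
$$H_G=\bigcup_{c\in K,\ y\in G_\cup}l[c,y].$$

If the hulls are pairwise disjoint, they are returned as $\mathcal O^\star$. Otherwise groups with intersecting hulls are merged and a new pass begins. Merging lowers the number of groups, so the procedure stops. By construction, its output covers $\mathcal O_\cup$ and misses $a$ and $b$. The particular rule for choosing $K$ does not matter below.

### B. Proof of Theorem 1

We show that every group always lies within one cluster. This holds for the initial singletons.

Let $G$ be a group within a cluster $cl$. Since $\ker_\cap(G)\supset\ker_\cap(cl)$ and $G_\cup\subset cl_\cup$, both conditions in (2) hold for $G$. Every segment from a point of $\ker_\cap(G)$ to a point of $G_\cup$ lies in $G_\cup$, and so misses $a$ and $b$. Thus $\ker_\cap(G)\subset S_0$. By (2), step 1 does not stop, step 2 removes $\mathcal W$ whenever $G_\cup\not\subset\mathcal W$, and step 3 restricts $S$ to $\ker_\cap(G)$. This set is convex, so it contains $K$. Therefore
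$$H_G=G_\cup,\qquad K\subset\ker H_G.$$
It follows that two hulls meet only if their groups lie in the same cluster, and merging preserves the invariant.

The returned hulls are disjoint by the stopping rule and have union $\mathcal O_\cup$. Each has a triangle in its kernel and so is strictly starshaped. If a hull is not contained in $\mathcal W$, step 2 placed the vertices of that triangle outside $\mathcal W$. Hence the output is a DSW. ∎

### C. Proof of Proposition 1

*The invariant.* We claim that the following holds at every $t_k$.

> **(I)** $\rho=\bar\rho$ and $r^g=p^g$; $E^\star$ is a DSW with $\mathcal F^\star\subset\mathcal F^{\bar\rho}$; the route lies in $\mathcal F^\star$ and has finite length $\ell_k$.

At $t_0$, steps M1 and M2 give $\rho=\bar\rho$ and $r^g=p^g$. Either branch of M3 gives $r^0,r^g\in\mathcal F^\star\subset\mathcal F^{\bar\rho}$, and M4 preserves this. Since $E^\star(t_0)$ is a DSW, Assumptions 1 and 3 give (I).

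Suppose (I) holds at $t_k$. Then
$$\|p(t_k+\tau)-r(v_k\tau)\|\le\bar\rho,\qquad 0\le\tau\le\Delta t. \tag{4}$$
In MPC mode this is (3c). In SBC mode it holds at $\tau=0$ by M2, and the error never exceeds that value. Taking $\tau=\Delta t$ and using M5, the scheme reaches $t_{k+1}$ with
$$\|p-r^+\|\le\bar\rho,\qquad r^+,\,p^g\in\mathcal F^+\subset\mathcal F^{\bar\rho}.$$
So M1 returns $\bar\rho$, M2 returns $r^0=r^+$ and $r^g=p^g$, and M3 reuses the stored obstacles.

If M4 changes an obstacle, the result is a DSW with $r^0,p^g\in\mathcal F^\star\subset\mathcal F^{\bar\rho}$, and Assumptions 1 and 3 give (I) again. If M4 changes nothing, the new route is a tail of the old one, so (I) holds with
$$\ell_{k+1}=\max\{\ell_k-v_k\Delta t,\ 0\}. \tag{5}$$
This completes the induction. By (I) and (4), $p(t)\in\mathcal C^{\bar\rho}\subset\mathcal F$ for all $t\ge t_0$.

*The limit.* After $t_0$ only M4 alters the obstacles, and it changes each at most once. Hence (5) holds for all large $k$. An MPC step has $\ell_k>0$ and, by (3d), $v_k\Delta t\ge\lambda\bar\rho$. There are therefore only finitely many MPC steps. From some instant on, the scheme stays in SBC mode with a fixed $r^0=q$, and so $p(t)\to q$.

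Choose an instant $t_k$ in this final phase with $\|p(t_k)-q\|\le(1-\lambda)\bar\rho$. Take $\bar u\equiv u'$, $w_0=\lambda\bar\rho/\Delta t$, and $w_i=0$ for $i\ge1$. Then $\bar x\equiv x(t_k)$ and $0\le s\le\lambda\bar\rho\le w^{\max}\Delta t$, so (3a), (3b) and (3d) hold. Constraint (3c) holds as well, because
$$\|p(t_k)-r(s)\|\le\|p(t_k)-q\|+s\le(1-\lambda)\bar\rho+\lambda\bar\rho=\bar\rho.$$
Thus (3) is feasible at an instant when the scheme is in SBC mode. By the switching rule, $q=r^g=p^g$. ∎
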